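# The Price of Normalization in Estimating Finite Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching fits the shape of a point process density without computing its normalizing constant, but it leaves some levels of the density undetermined. We ask how much data a polynomial-time method needs to fix these levels, and we answer the question for repulsive pairwise-interaction processes. With $p$ unknown levels and $m$ realizations, each containing at most $n$ points on average, the minimax risk in squared total variation is of order $p/m$. We prove that a closed-form estimator attains this rate when the interaction strength is below $e$, and attains $(n+p)/m$ at every strength. Above $e$, under the standard SXDH assumption of cryptography, no polynomial-time algorithm improves on $(n^{1-\varepsilon}+p)/m$.

The lower bound holds at every polynomial sample size, even when the score is known exactly. It allows the algorithm to output any unnormalized density that can be evaluated, such as a deep network, and it extends to planar Strauss processes. We also prove, under the same assumption, that polynomially many samples do not allow an efficient algorithm to approximate the normalizing constant or to learn the level of a high-dimensional Poisson intensity.

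## 1. Introduction

Finite point processes model the locations of trees, cells, earthquakes and particles. Their likelihood contains a normalizing constant, which involves an integral over the observation window for a Poisson process and over all configurations for an interacting one. Pseudolikelihood (Besag, 1977) and score matching (Hyvärinen, 2005) avoid the integral over configurations. Much later work tries to bring such methods closer to the accuracy of maximum likelihood estimation (MLE), for example by improving their weights (Coeurjolly et al., 2016).

Cao, Zhang and Zhou (2025) put score matching for finite point processes on a rigorous footing. They showed that the score fixes the Janossy density only up to certain levels, and they restored these levels for spatio-temporal models with an auxiliary classifier. In their experiments, the resulting integration-free objective is about as accurate as MLE. This raises a general question: **can some efficient method, with any objective and any architecture, always match the accuracy of MLE? If not, what is the smallest possible loss?**

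Existing theory does not decide this. Koehler et al. (2023) show that score matching itself is inefficient for multimodal distributions. Pabbaraju et al. (2023) give a family on which it is within polynomial factors of MLE, although the likelihood is hard to optimize. Neither result rules out a better algorithm. The hardness results of Bresler et al. (2014) and Montanari (2015) concern estimators that see only sufficient statistics.

Computational phase transitions are known for approximating a normalizing constant without data (Sly, 2010), for identity testing (Blanca et al., 2023) and, closest to our work, for learning a sampler (Risteski and Vuong, 2026). They do not constrain a method that only has to output an unnormalized density. Cryptographic lower bounds for learning densities or scores (Kearns et al., 1994; Song, 2024) work by hiding the shape of the density. In our problem **the shape is public and only the levels are missing**.

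We obtain the following rates in squared total variation, where $a$ is the interaction strength.

| | Unlimited computation | Polynomial time |
|---|---|---|
| $a<e$ | $p/m$ | $p/m$ |
| $a>e$ | $p/m$ | $(n+p)/m$, up to a factor $n^{\varepsilon}$, under SXDH |

Our contributions are as follows. **(1)** We prove that a classical closed-form estimator attains the upper bounds in the last column. The price of avoiding normalization is therefore additive, and it disappears when $p\ge n$. **(2)** We prove the matching lower bound with no restriction on the form of the output. For a single level, every efficient method needs almost $n$ times as much data as is statistically necessary. **(3)** We prove that, above the same threshold, polynomially many exact samples do not make the normalizing constant approximable. **(4)** We prove that no polynomial sample size suffices for efficiently learning the level of a high-dimensional Poisson process, or one field of an Ising model with strong couplings. All computational lower bounds are conditional on Assumption 3.

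## 2. Preliminaries

This section defines the models, the learners and the hardness assumption.

### 2.1 Finite Point Processes

**Definition 1.** A *model* consists of a bounded open set $V\subset\mathbb R^d$, an integrable baseline $b:V\to[0,\infty)$, a symmetric measurable interaction $\gamma:V^2\to[0,1]$, and disjoint regions $V_1,\dots,V_p\subset V$ with masses $b_j=\int_{V_j}b>0$. Let $N_j(X)$ be the number of points of a configuration $X$ in $V_j$. For *levels* $\theta\in\mathbb R^p$, put
$$
f_\theta(X)=e^{\sum_j\theta_jN_j(X)}\prod_{x\in X}b(x)\prod_{\{x,y\}\subset X}\gamma(x,y),\qquad Z_\theta=\sum_{N\ge0}\frac1{N!}\int_{V^N}f_\theta .
$$
The process $P_\theta$ has Janossy density $f_\theta/Z_\theta$. For positive integers $n,p$, the class $\mathcal M(n,p,a)$ contains the models with at most $p$ regions such that
$$
\int_Vb\le n,\qquad \sup_{x\in V}\int_V\big(1-\gamma(x,y)\big)b(y)\,dy\le a .
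$$

The last supremum is the *interaction strength*, also called the temperedness constant. The model is known, and the true $\theta\in[-1,0]^p$ is unknown. We observe independent realizations $X^{(1)},\dots,X^{(m)}$ of $P_\theta$.

For computational statements we need finite descriptions. A model is *explicit* if:

- $V\subset\mathbb R^2$ is a finite union of separated open squares with dyadic corners, called *cells*;
- $b$ and $\gamma$ are rational constants on cells and on pairs of cells, respectively;
- each region is a union of cells.

It is a *Strauss model* if $\gamma(x,y)$ equals one constant when $\|x-y\|$ is at most a fixed radius and equals $1$ otherwise.

**Notation.** TV and KL denote total variation distance and Kullback–Leibler divergence. The positive constants $c,C$ may change from line to line and may depend on fixed quantities such as $a$, but never on $n,p,m$.

### 2.2 Learners and the Hardness Assumption

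**Definition 2.** A *learner* is a randomized algorithm that receives $n$, the model and the data. It outputs a program for a function $\hat f\ge0$ on finite configurations in $\mathbb R^d$, with finite positive total mass. Normalizing $\hat f$ gives a law $\hat P$. The learner's risk is
$$
\mathcal R(n,p,a,m)=\sup\ \mathbb E\,\mathrm{TV}^2(\hat P,P_\theta),
$$
where the supremum is over explicit models in $\mathcal M(n,p,a)$ and their true levels.

The learner is *polynomial-time* if two conditions hold.

- It runs in time polynomial in $n$, $m$, the length of the model description and the number of observed points.
- Given $X$ and $\zeta>0$, its program returns $\log\hat f(X)\in[-\infty,\infty)$ within $\zeta$ with probability at least $2/3$, in time polynomial in the same quantities, $|X|$ and $1/\zeta$.

Coordinates of points are read digit by digit.

The function $\hat f$ need not belong to the model, and the learner need not be able to normalize it or sample from it.

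**Assumption 3 (SXDH; see Groth and Sahai, 2008).** There is an algorithm that, in time polynomial in $k$, generates groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $q>2^k$, generators $g_1,g_2$, and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique fixed-length encodings. Membership, the group operations and the bilinear map are computable in polynomial time. For $i=1,2$ and independent uniform $x,y,z\in\mathbb F_q$, no polynomial-size circuit family that is given these objects distinguishes $(g_i^x,g_i^y,g_i^{xy})$ from $(g_i^x,g_i^y,g_i^z)$ with non-negligible advantage.

## 3. Estimating Levels without the Normalizing Constant

We first identify the statistical benchmark and then analyze a closed-form estimator.

### 3.1 Failure of Score Matching for Levels

Suppose that each region is a union of connected components of $V$, as in an explicit model. Moving a point slightly does not change any $N_j$. The score therefore does not depend on $\theta$, and every weighted score matching loss is constant in $\theta$. This is an instance of the non-identifiability found by Cao et al. (2025). The data nevertheless determine $P_\theta$ at a rate that does not depend on $n$ or $a$, as the following standard fact shows.

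**Proposition 4.** *Without computational restrictions, the smallest possible value of $\mathcal R(n,p,a,m)$ lies between $c\min\{1,p/m\}$ and $C\min\{1,p/m\}$, for universal constants $c,C$.*

### 3.2 The Ratio Estimator

Put $g(u,X)=\prod_{x\in X}\gamma(u,x)$ and fix $\tau\in(0,1]$. The *ratio estimator* is
$$
\hat\theta_j=\log\frac{\sum_{i=1}^mN_j(X^{(i)})}{\sum_{i=1}^m\int_{V_j}b(u)\,g(u,X^{(i)})\,du},\qquad\text{clipped to }[-1-\tau,\tau].
$$
We set $\hat\theta_j=0$ if the denominator vanishes. This is the maximum pseudolikelihood estimator over a slightly enlarged box. It integrates over a single point and never uses $Z_\theta$. For an explicit model the integrals are finite sums, so $\hat f=f_{\hat\theta}$ defines a polynomial-time learner.

**Theorem 5.** *For every model in $\mathcal M(n,p,a)$, explicit or not, and all true levels,*
$$
\mathbb E\,\mathrm{TV}^2(P_{\hat\theta},P_\theta)\le C\,\frac{n+p}{m}.
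$$
*If $ae^\tau<e$, the bound improves to $Cp/m$. The constants depend only on $a$ and $\tau$.*

The first bound needs no mixing condition. Converting the parameter error to total variation in the worst direction would give $np/m$. We obtain $n+p$ because the leading errors of the $p$ levels are centered and do not add up coherently. The margin $\tau$ keeps the clipping from destroying this centering.

## 4. Lower Bound for Polynomial-Time Learners

We now show that the term $n/m$ cannot be removed when $a>e$.

### 4.1 The Polynomial-Time Rate

**Theorem 6.** *Suppose Assumption 3 holds. Fix $a>e$, $\varepsilon\in(0,1)$, $B>0$ and a polynomial-time learner. For all sufficiently large $n$ and all $m\le n^B$,*
$$
\mathcal R(n,1,a,m)\ge10^{-6}\min\Big\{1,\frac{n^{1-\varepsilon}}m\Big\}.
$$
*If $a>3e^3$, the same bound holds with the supremum restricted to Strauss models.*

Combining this with Proposition 4 and Theorem 5 determines the rate.

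**Corollary 7.** *For $a<e$ and small enough $\tau$, the ratio estimator attains the minimax rate $\min\{1,p/m\}$. For $a>e$, its risk is at most $C\min\{1,(n+p)/m\}$, while under the conditions of Theorem 6 every polynomial-time learner satisfies, for all $p$,*
$$
\mathcal R(n,p,a,m)\ge c\min\Big\{1,\frac{n^{1-\varepsilon}+p}{m}\Big\}.
$$

**Remark 8.** The proof also bounds parameter error. For $n\le m\le n^B$, every polynomial-time estimator of $\theta$ has, on some instance, mean squared error at least $c\,n^{1-\varepsilon}$ times the Cramér–Rao bound $1/(m\operatorname{Var}_\theta N_1)$.

### 4.2 Hiding a Normalizing Constant

The first ingredient is a set whose size stays hidden from an observer who can test membership and draw uniform samples. We obtain it by counting the accepted transcripts of the proof system of Groth and Sahai (2008).

**Lemma 9.** *Suppose Assumption 3 holds, and let $1\le D_0,D_1\le2^k$ be integers depending on $k$. For $\chi\in\{0,1\}$ there is a distribution of pairs $(\mathsf C,U)$, with $\mathsf C$ a Boolean circuit of size at most a fixed power of $k$ and $U$ a positive integer, such that:*

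1. *the set $S$ of inputs accepted by $\mathsf C$ has exactly $D_\chi U$ elements;*
2. *no polynomial-size circuit family distinguishes $\chi=0$ from $\chi=1$ with non-negligible advantage, given $(\mathsf C,U)$ and polynomially many independent uniform elements of $S$.*

### 4.3 Embedding a Circuit in a Point Process

The second ingredient stores each bit of a circuit in a small system with two phases. This is the strategy of Sly (2010), with mean-field gadgets as in Galanis et al. (2024). Our version must also simulate many realizations accurately.

**Proposition 10.** *Fix $a>e$. There are constants $c_1,c_2,c_3>0$ with the following property. Let a circuit of size at most $\ell$ accept a nonempty set $S$. Put $L=\ell^{c_1}$, let $M\ge L^6$ be an integer bounded by a polynomial in $\ell$, and put $\Delta=c_2M$. For $\theta\in[-1/\Delta,0]$, let $\pi_\theta(w)\propto e^{\theta\Delta w_1}$ on $S$, where $w_1$ is the first bit of $w$.*

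*For large $\ell$, one can compute in polynomial time an explicit model with one region, total mass at most $5LM$ and strength at most $a$, together with a number $z_0$, such that:*

1. *$\log Z_0=\log|S|+z_0+o(1)$.*
2. *A polynomial-time procedure that does not know $\theta$ turns $\ell$ independent draws from $\pi_\theta$ into a configuration whose law $P'_\theta$ satisfies, for all $t\ge1$,*
$$
\mathrm{TV}\big(P_\theta^{\otimes t},(P'_\theta)^{\otimes t}\big)\le C|\theta|L\sqrt{tM}+te^{-c\ell}.
$$
3. *For $i=0,1$, we have $P_\theta\big(|N_1-c_3M-i\Delta|\le L\sqrt M\big)=\pi_\theta(w_1=i)+o(1)$.*

*If $a>3e^3$, the model can be taken to be a Strauss model.*

The two ingredients combine as follows. We build a process with two modes, whose sizes have ratio $1$ or $1+1/D$ according to the hidden bit. We choose $\theta$ to cancel this ratio, so the modes are equally frequent in both cases. Since $N_1$ differs by almost $n$ between the modes, a change in $\theta$ of about $1/(Dn)$ suffices. Inside a mode, this change is statistically invisible until $m$ is about $D^2n$. However, any evaluable density with error well below $1/D$ reveals the change, and hence the bit.

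## 5. Consequences for Integration-Free Training

This section treats two settings in which no polynomial amount of data is enough.

### 5.1 Normalized Outputs

For $a<e$, the constant $Z_0$ can be approximated in polynomial time without any data (Friedrich et al., 2022, Theorem 1.2). Access to data does not move this threshold.

**Theorem 11.** *Suppose Assumption 3 holds and $a>e$. There is $\kappa>0$ such that the following holds for every $B$, every polynomial-time algorithm, all sufficiently large $n$ and all $m\le n^B$. On some explicit model in $\mathcal M(n,1,a)$, given $m$ samples from $P_0$, the algorithm approximates $\log Z_0$ within $n^\kappa$ with probability less than $2/3$.*

*Consequently, a polynomial-time learner whose output $\hat f$ is normalized has risk greater than $1/144$ for all large $n$ and all $m\le n^B$, even if it is told that $\theta=0$.*

The framework of Cao et al. (2025) produces a normalized density, with the integrals postponed to the evaluation stage. Taking one coordinate as time, Theorem 11 applies to it whenever training and evaluation run in polynomial time. Their identification result concerns the exact population minimizer and is not affected.

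### 5.2 High Dimensions and Strong Interactions

The ratio estimator needs integrals over $V$ and a bounded interaction strength. The next theorem shows what happens without tractable integrals and, for lattice models, without bounded interactions. Learners are defined as before.

**Theorem 12.** *Suppose Assumption 3 holds. Fix $B$ and a polynomial-time learner for one of the following classes, each with a single unknown $\theta\in[-1,0]$:*

1. *Poisson processes on $(0,1)^d$ with intensity $e^\theta b(x)$, where $d\le\ell$, $\int b\le2$, and $b$ is computed by a known circuit of size at most $\ell$;*
2. *Ising models proportional to $e^{-E(\sigma)+\theta\sigma_1}$ on subgraphs of the square grid with at most $\ell$ vertices, where the quadratic energy $E$ has known integer coefficients of magnitude at most $\ell$.*

*For all sufficiently large $\ell$ and all $m\le\ell^B$, the learner's worst-case risk is at least $10^{-5}$.*

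## 6. Conclusions

We determined how much data an efficient method needs to supply the levels that score matching leaves open. Below interaction strength $e$, avoiding normalization costs only a constant factor. Above $e$, it adds a term of order $n/m$ to the risk, up to a factor $n^\varepsilon$, and no choice of objective or architecture removes that term.

The lower bounds are conditional on SXDH and concern classical computation. They are worst-case statements about specially built models, so they are compatible with good performance on typical data. The critical case $a=e$, the exact threshold for Strauss models, and the optimal rate when $\gamma$ is also unknown remain open.

## Appendix A. Proof of Results in Section 3

### A.1 Proof of Proposition 4

Within the common support, the sets $\{f_\theta/Z_\theta>f_{\theta'}/Z_{\theta'}\}$ are half-spaces in $(N_1,\dots,N_p)$. They have VC dimension at most $p+1$. Let $F(\theta')$ be the largest discrepancy between $P_{\theta'}$ and the empirical law on these sets, and let $\hat\theta$ minimize $F$ within $1/m$. Total variation between two members of the family is attained on one of these sets, so $\mathrm{TV}(P_{\hat\theta},P_\theta)\le2F(\theta)+1/m$. The VC inequality gives $\mathbb EF(\theta)\le C\sqrt{p/m}$ (Devroye and Lugosi, 2001), and the Efron–Stein inequality gives $\operatorname{Var}F(\theta)\le1/m$. This proves the upper bound.

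For the lower bound, take $\gamma\equiv1$, $p$ cells of mass $n/p$, and $\theta\in\{0,-\delta\}^p$, where $\delta^2=c'\min\{1,p/m\}/n$. Any two laws of the data have KL divergence at most $mn\delta^2/2\le c'p$.

If two parameters differ in at least $p/8$ coordinates, some union of cells has Poisson counts with means $\nu$ and $\nu e^{-\delta}$ under them, where $n/16\le\nu\le n$. Their total variation distance is at least $c\delta\sqrt n$. Indeed, the derivative of $\Pr(\mathrm{Poi}(t)\le\lfloor\nu\rfloor)$ is $-\Pr(\mathrm{Poi}(t)=\lfloor\nu\rfloor)$, which has magnitude at least $c\nu^{-1/2}$ on $[\nu e^{-\delta},\nu]$. For small $c'$, the Varshamov–Gilbert bound and Fano's inequality finish the proof when $p\ge8$, and the two-point method does so when $p<8$ (Tsybakov, 2009, Chapter 2). ∎

### A.2 Proof of Theorem 5

Let $b_\theta$ equal $e^{\theta_j}b$ on $V_j$ and $b$ elsewhere. For true levels, $\lambda(u,X)=b_\theta(u)g(u,X)\le b(u)$. The Georgii–Nguyen–Zessin identity (Nguyen and Zessin, 1979) states that, for integrable $F$,
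$$
\mathbb E\sum_{x\in X}F(x,X\setminus x)=\mathbb E\int F(u,X)\lambda(u,X)\,du .
$$
For bounded $h:V\to\mathbb R$, write
$$
I_h(X)=\sum_{x\in X}h(x)-\int h(u)\lambda(u,X)\,du,\qquad\|h\|^2=\int h^2b .
$$
The next lemma uses a differential inequality in the manner of Chatterjee (2007).

**Lemma 13.** *We have $\mathbb EI_h=0$, $\ \mathbb EI_h^2\le(1+a)\|h\|^2$, and*
$$
\log\mathbb Ee^{I_h}\le(1+a)e^{(1+a)\|h\|_\infty}\|h\|^2 .
$$

*Proof.* The law $P_\theta$ has a bounded density with respect to a Poisson process, so $|X|$ has all exponential moments. For $\Psi$ growing at most exponentially in $|X|$, the identity above gives
$$
\mathbb E[I_h\Psi]=\mathbb E\int h(u)\lambda(u,X)\big[\Psi(X\cup u)-\Psi(X)\big]du .
$$
Moreover,
$$
|I_h(X\cup u)-I_h(X)|\le\bar h(u):=|h(u)|+\int|h(v)|\big(1-\gamma(u,v)\big)b(v)\,dv .
$$
Here $\bar h\le(1+a)\|h\|_\infty$. Symmetry of $\gamma$ and $2|h(u)h(v)|\le h(u)^2+h(v)^2$ give $\int|h|\bar hb\le(1+a)\|h\|^2$.

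Taking $\Psi=1$ and $\Psi=I_h$ proves the first two claims. Taking $\Psi=e^{tI_h}$ with $0\le t\le1$ gives
$$
\frac d{dt}\log\mathbb Ee^{tI_h}\le\int|h|\,(e^{t\bar h}-1)\,b\le(1+a)e^{(1+a)\|h\|_\infty}\|h\|^2 .
$$
Integrating over $t$ proves the third. ∎

The next lemma adapts the recursion and square-root contraction of Michelen and Perkins (2023).

**Lemma 14.** *For $\theta\in[-1,0]^p$, we have $\mathbb E_\theta\,g(v,X)\ge e^{-a}$. If $a':=ae^\tau<e$, then for all $\theta\in(-\infty,\tau]^p$ and $\delta\in\mathbb R^p$,*
$$
\operatorname{Var}_\theta\Big(\sum_j\delta_jN_j\Big)\le C\sum_jb_j\delta_j^2 .
$$

*Proof.* For an integrable $\phi\ge0$, let $Z(\phi)$ and $\mathbb E_\phi$ refer to the process with $b_\theta$ replaced by $\phi$. Put $\gamma_v=\gamma(v,\cdot)$ and
$$
r_\phi(v)=\mathbb E_\phi\,g(v,X)=Z(\phi\gamma_v)/Z(\phi)\le1 .
$$
Along a path $\phi_t$, termwise differentiation gives $\frac d{dt}\log Z(\phi_t)=\int\dot\phi_t\,r_{\phi_t}$. With $\phi_t=\phi\,(1-t(1-\gamma_v))$, this yields
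$$
y:=-\log r_\phi(v)=\int_0^1\!\!\int\big(1-\gamma(v,w)\big)\phi(w)\,r_{\phi_t}(w)\,dw\,dt.\tag{1}
$$
For $\phi\le b$, the right side is at most $a$. This is the first claim.

Fix $h$ with $\|h\|_\infty\le1$, and let $F_\phi(v)$ be the derivative of $\log r_{\phi e^{sh}}(v)$ at $s=0$. It is a difference of two expectations of $\sum_{x\in X}h(x)$, so $|F_\phi|\le2\int\phi$. Hence
$$
A=\sup\big\{\sqrt{r_\phi(v)}\,|F_\phi(v)|:\ 0\le\phi\le e^\tau b,\ v\in V\big\}
$$
is finite. Differentiating (1) multiplies its integrand by $h(w)+F_{\phi_t}(w)$. The Cauchy–Schwarz inequality then gives $|F_\phi(v)|\le y+A\sqrt{a'y}$.

Multiply by $\sqrt{r_\phi(v)}=e^{-y/2}$. Since $ye^{-y/2}\le1$ and $ye^{-y}\le1/e$, we get $A\le1+A\sqrt{a'/e}$. Thus $A\le C$. Since $r_\phi\ge e^{-a'}$, also $|F_\phi|\le C$.

Differentiating $\mathbb E_\phi N_j=\int_{V_j}\phi r_\phi$ in the same direction gives
$$
\operatorname{Cov}_\phi\Big(N_j,\sum_{x\in X}h(x)\Big)=\int_{V_j}\phi r_\phi\,(h+F_\phi)\le Cb_j .
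$$
Choosing $h$ to be a suitable sign on each region shows that $\sum_i|\operatorname{Cov}(N_j,N_i)|\le Cb_j$. The variance bound follows from $2|\delta_i\delta_j|\le\delta_i^2+\delta_j^2$. ∎

*Proof of Theorem 5.* Put $\Lambda_j(X)=\int_{V_j}\lambda(u,X)\,du\in[0,b_j]$ and $\mu_j=\mathbb E\Lambda_j$. By Lemma 14, $\mu_j\ge e^{-1-a}b_j$. Define
$$
Y_j=\frac1{m\mu_j}\sum_i(N_j-\Lambda_j)(X^{(i)}),\qquad W_j=\frac1{m\mu_j}\sum_i\Lambda_j(X^{(i)})-1,\qquad\varrho=\sum_jb_j(Y_j^2+W_j^2).
$$
Lemma 13 gives $\mathbb EY_j^2\le C/(mb_j)$. Boundedness of $\Lambda_j/\mu_j$ gives $\mathbb EW_j^2\le C/m$. Therefore
$$
\mathbb E\varrho\le C(n+p)/m.\tag{2}
$$

Let $\delta=\hat\theta-\theta$, also viewed as a function that equals $\delta_j$ on $V_j$ and zero elsewhere. If $|Y_j|,|W_j|\le\tau/4$, no clipping occurs and $\delta_j=\log(1+Y_j/(1+W_j))$. In every case $|\delta_j|\le2$. Treating the two cases separately gives
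$$
\delta_j^2+|\delta_j-Y_j|\le C(Y_j^2+W_j^2).\tag{3}
$$

For the first bound we may assume $n\le m$. Let $X\sim P_\theta$ be independent of the data. The density of $P_{\hat\theta}$ with respect to $P_\theta$ is proportional to $e^{T}$, where $T=\sum_j\delta_jN_j(X)$. Hence $\mathrm{TV}(P_{\hat\theta},P_\theta)\le\mathbb E_X|e^T-1|$. Write $T=T_1+T_2+T_3$, with
$$
T_1=I_\delta(X),\qquad T_2=\sum_jY_j\Lambda_j(X),\qquad T_3=\sum_j(\delta_j-Y_j)\Lambda_j(X).
$$
Since $(e^x-1)^2\le2(\cosh2x-1)$ for $x\ge0$,
$$
\mathrm{TV}^2(P_{\hat\theta},P_\theta)\le2\sum_{l=1}^3\mathbb E_X\big[\cosh(6T_l)-1\big].
$$

By (3), $\|\delta\|^2\le C\varrho$ and $|T_3|\le C\varrho$. On the event $\{\varrho\le1\}$, the terms $l=1$ and $l=3$ are therefore at most $C\varrho$, using Lemma 13 for $l=1$.

For $l=2$, fix $X$ and average over the data first. We have $T_2=\sum_iI_h(X^{(i)})$, where $h=\Lambda_j(X)/(m\mu_j)$ on $V_j$ and $h=0$ elsewhere. Since $0\le h\le C/m$, Lemma 13 and independence give $\mathbb Ee^{\pm6T_2}\le e^{Cn/m}$, uniformly in $X$. This term thus has expectation at most $Cn/m$.

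Finally, $\Pr(\varrho>1)\le\mathbb E\varrho$. Together with (2), this proves the first bound.

Now suppose $ae^\tau<e$. Lemmas 13 and 14 give $\operatorname{Var}\Lambda_j\le2\operatorname{Var}N_j+2\operatorname{Var}(N_j-\Lambda_j)\le Cb_j$. Hence $\mathbb EW_j^2\le C/(mb_j)$ and $\mathbb E\varrho\le Cp/m$. By Lemma 14 and (3),
$$
\mathrm{KL}(P_\theta\|P_{\hat\theta})=\int_0^1(1-t)\operatorname{Var}_{\theta+t\delta}(T)\,dt\le C\varrho .
$$
Pinsker's inequality completes the proof. ∎

## Appendix B. Proof of Results in Section 4

Our reductions use finitely many real constants. They need only polynomially many digits of each, and these digits can be built into the distinguishing circuits. Rounding sampling probabilities to this precision causes exponentially small errors, which we absorb without further comment.

### B.1 Proof of Lemma 9

**Equations.** Take a NAND circuit that receives a bit $\chi$ and a $k$-bit integer $y\ge0$ and tests whether $y<D_\chi$. Call its wires $w_1,\dots,w_r$, with $w_1=\chi$. Introduce copies $w'_1,\dots,w'_r$ and constants $w_0=w'_0=1$. Impose the following equations over $\mathbb F_q$:

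- $w_iw'_0=w_0w'_i$ for every wire;
- $w_iw'_i=w_iw'_0$ for every bit of $y$;
- $w_ow'_0=w_0w'_0-w_iw'_j$ for every gate with inputs $i,j$ and output $o$;
- $w_ow'_0=w_0w'_0$ for the final output $o$.

Write them as $\sum_{i,j}G^l_{ij}w_iw'_j=0$ for $l=1,\dots,t$. For fixed $\chi$, they have exactly $D_\chi$ solutions.

**The set.** For a vector $x$ over $\mathbb F_q$, let $[x]_i$ be the vector of corresponding powers of $g_i$. Choose $u,v\in\mathbb F_q^2$ with first coordinate $1$ and uniform second coordinate. Choose $u^*$ and $v^*$ uniformly outside the spans of $u$ and $v$, respectively. Put
$$
c_0=u^*,\qquad d_0=v^*,\qquad c_1=\chi u^*+\rho_1u,
$$
with $\rho_1$ uniform. The circuit $\mathsf C$ contains the group descriptions and $[u]_1,[u^*]_1,[c_1]_1,[v]_2,[v^*]_2$. It accepts the encodings of tuples
$$
\big([c_2]_1,\dots,[c_r]_1,\ [d_1]_2,\dots,[d_r]_2,\ ([\pi_l]_2,[\vartheta_l]_1)_{l\le t}\big),
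$$
with all underlying vectors in $\mathbb F_q^2$, that satisfy
$$
\sum_{i,j}G^l_{ij}\,c_id_j^\top=u\pi_l^\top+\vartheta_lv^\top\qquad(l\le t).\tag{4}
$$
The bilinear map checks (4) entry by entry, so $\mathsf C$ has polynomial size.

**Counting.** Write uniquely $c_i=w_iu^*+\rho_iu$ and $d_j=w'_jv^*+\rho'_jv$. The linear map $(\pi,\vartheta)\mapsto u\pi^\top+\vartheta v^\top$ has image spanned by $uv^\top$, $uv^{*\top}$ and $u^*v^\top$. Its kernel therefore has dimension one.

Thus the $l$-th equation in (4) is solvable exactly when the coefficient $\sum G^l_{ij}w_iw'_j$ of $u^*v^{*\top}$ vanishes, and it then has $q$ solutions. The $2r-1$ coefficients $\rho_2,\dots,\rho_r,\rho'_1,\dots,\rho'_r$ are free. Hence $|S|=D_\chi U$ with $U=q^{2r-1+t}$.

**Sampling.** Choose $y<D_\chi$ uniformly and compute the wires. Choose the free coefficients and $s_1,\dots,s_t\in\mathbb F_q$ uniformly. Form $c_i,d_j$ as above, and put
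$$
\pi_l=\sum_{i,j}G^l_{ij}\rho_id_j+s_lv,\qquad\vartheta_l=\Big(\sum_{i,j}G^l_{ij}w_i\rho'_j\Big)u^*-s_lu .
$$
Substitution verifies (4), and the counting argument shows that the result is uniform on $S$. The sampler needs $u,u^*,v,v^*$ only through their group encodings.

**Indistinguishability.** Change the experiment so that $u^*$ and $v^*$ are uniform *inside* the spans of $u$ and $v$, keeping the same formulas for the circuit and the samples. For each $\chi$, two applications of Assumption 3 show that the change is undetectable. The original conditioning on linear independence contributes an error of at most $2/q$.

In the changed experiment, $c_1$ and all sampled $c_i,d_j$ are independent and uniform on the respective spans, whatever the wires are. Given these vectors, the $\pi_l$ are independent and uniform on the span of $v$, and (4) determines each $\vartheta_l$. The joint law of the circuit and all samples therefore does not depend on $\chi$. This proves the second claim. ∎

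### B.2 Proof of Proposition 10

We start with a standard encoding of circuits by planar ground states, in the tradition of Barahona (1982).

**Lemma 15.** *From a circuit accepting $S$, one can compute in polynomial time a quadratic polynomial $H\ge0$ on $\{0,1\}^K$ with bounded integer coefficients, whose interaction graph is a subgraph of the square grid. There is a polynomial-time bijection $w\mapsto\sigma(w)$ from $S$ to the zeros of $H$, with $\sigma_1(w)=w_1$.*

*Proof.* Use NAND gates and forks of degree three, and draw all wires upward. Replace each crossing by the planar crossover made of three XOR gates, each built from four NAND gates (Goldschlager, 1977).

Give each input and each fork one bit. Give each gate three private bits: inputs $x,y$ and output $1-z$. Add the following penalties:

- $xy-2xz-2yz+3z$ for each gate, which is nonnegative and vanishes exactly when $z=xy$;
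- $(\sigma_i-\sigma_j)^2$ for each wire;
- $1-\sigma_o$ for the final output.

The zeros of the sum correspond bijectively to $S$, and the interaction graph is planar with degree at most three.

Such a graph can be drawn in polynomial time on a polynomial-size grid, with its edges as internally disjoint grid paths (Tamassia and Tollis, 1989). For each term $h\sigma_i\sigma_j$, where $|h|\le2$, copy $\sigma_i$ along its path with penalties $3(\sigma-\sigma')^2$, and place the term on the last grid edge. A broken copy costs at least $3$ and gains at most $2$. Nonnegativity and the bijection are therefore preserved. ∎

**Switches.** Take $s=0$ for the general claim and $s=1$ for the Strauss claim. Fix a rational $\alpha$ with
$$
e^{1+2s}<\alpha<a/(1+2s).
$$
A *switch* is a group of cells, each of mass $M$, with $\gamma=1-\alpha/M$ between adjacent cells and $\gamma=1$ otherwise.

- For $s=0$, it has two cells, adjacent to each other but not to themselves. This is a mean-field version of the model of Widom and Rowlinson (1970).
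- For $s=1$, it has four cells on a cycle, each adjacent to itself and to its two neighbors.

The cells alternate between class $0$ and class $1$. If $A$ is the adjacency matrix, a vector $\mathbf y$ of cell counts has weight
$$
\omega(\mathbf y)=\Big(1-\frac\alpha M\Big)^{(\mathbf y^\top A\mathbf y-s\|\mathbf y\|_1)/2}\prod_z\frac{M^{y_z}}{y_z!}.
$$

**Lemma 16.** *There are constants $\xi_+>\xi_->0$ with the following property. For $i=0,1$, let $\xi^i$ equal $\xi_+$ on class $i$ and $\xi_-$ on the other class. For $0<\rho\le1$, the counts with $\min_i\|\mathbf y/M-\xi^i\|_\infty>\rho$ carry at most a fraction $CM^6e^{-cM\rho^2}$ of the total weight.*

*Proof.* On the nonnegative orthant, put
$$
\Phi(\xi)=\sum_z(\xi_z-\xi_z\log\xi_z)-\tfrac\alpha2\,\xi^\top A\xi .
$$
We have $\Phi(\xi)/\|\xi\|\to-\infty$ at infinity, and the inward derivative is infinite on the boundary. The maximum is therefore attained at an interior point, where $\log\xi_z+\alpha(A\xi)_z=0$. Cells of the same class have equal values there, because $\log x+s\alpha x$ is strictly increasing. Call the two values $u/\alpha$ and $v/\alpha$. Then
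$$
\log u+su+(1+s)v=\log\alpha=\log v+sv+(1+s)u.\tag{5}
$$
On vectors that are constant on each class, $-\nabla^2\Phi/\alpha$ acts as
$$
\begin{pmatrix}1/u+s&1+s\\1+s&1/v+s\end{pmatrix}.\tag{6}
$$
On their orthogonal complement it is positive definite.

If $u=v$, then (5) and $\log\alpha>1+2s$ force $u>1$. The matrix (6) then has the negative eigenvalue $1/u-1$, so this point is not a maximum.

Suppose $u>v$, and put $x=(u-v)/2$. Subtracting the equations in (5) gives $u/v=e^{2x}$. Hence $u+v=2x\coth x>2$ and $uv=(x/\sinh x)^2<1$. Averaging the equations gives
$$
\log\alpha=\log(x/\sinh x)+(1+2s)\,x\coth x .
$$
The right side is strictly increasing. Indeed, its derivative for $s=0$ is $1/x-x/\sinh^2x>0$, and $x\coth x$ is increasing. Thus $\Phi$ has exactly two maximizers $\xi^0,\xi^1$. They are nondegenerate, because $uv$ times the determinant of (6) equals $1+s(u+v)-(1+2s)uv>0$.

It follows that $\Phi(\xi)\le\max\Phi-c\min\{r^2,r\}$, where $r$ is the distance from $\xi$ to the maximizers. Stirling's bounds give
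$$
\omega(\mathbf y)\le\exp\{M\Phi(\mathbf y/M)+\alpha\|\mathbf y/M\|_1\}
$$
for all $\mathbf y$, and $\omega(\mathbf y)\ge cM^{-2}e^{M\max\Phi}$ at a lattice point nearest to $M\xi^1$. There are $O(M^4)$ lattice points with $r\le1$, and those with $r>1$ have exponentially small relative weight. Summing proves the lemma. ∎

**Construction.** Take $H$ from Lemma 15 and use one switch for each of its $K$ bits. Let $V_1$ be a class-$1$ cell of switch $1$. Set $c_2=\xi_+-\xi_-$ and $c_3=\xi_-$.

We add further cells, called *connectors*, with the following adjacencies to switch cells and no others.

- For each switch and each class, one connector is adjacent to one cell of that class.
- For each edge $ij$ of $H$, two connectors are each adjacent to one cell of switch $i$ and one cell of switch $j$. The two cells have equal classes for the first connector and different classes for the second.

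A connector interacts with its adjacent cells through $\gamma_1=1-\alpha'/M$, where $\alpha'=\alpha/2$ if $s=0$ and $\alpha'=\alpha$ if $s=1$. Pairs of connector points may interact through $\gamma_1$ or $1$; the proof allows either. Different switches do not interact directly. For $s=0$, the cells can be placed anywhere.

For $s=1$, the following layout makes this a Strauss model. Identify the grid with the lattice generated by $(26,2)$ and $(-2,26)$. Use cells of side $1/128$ centered at integer points, and interaction radius $10.02$. Two cells are then adjacent exactly when their centers have squared distance at most $100$. Place the four cells of a switch at offsets $(\pm4,\pm4)$. For the switch at the origin and its neighbor at $(26,2)$, direct calculation gives:

| Connector center | Adjacent switch cells |
|---|---|
| $(10,10)$ | $(4,4)$ |
| $(13,1)$ | $(4,4)$ and $(22,-2)$, of equal classes |
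| $(13,5)$ | $(4,4)$ and $(22,6)$, of different classes |

Lattice translations and a rotation by $90^\circ$ supply the remaining connectors.

For $\sigma\in\{0,1\}^K$, give each cell $z$ of switch $i$ the value $\xi_z^{\sigma_i}$. For a connector $l$, let $g_l(\sigma)$ be the exponential of $-\alpha'$ times the sum of the values of its adjacent switch cells. The two single connectors of switch $i$ give affine functions of $\sigma_i$ with slopes of opposite signs. The two connectors of an edge $ij$ give coefficients of $\sigma_i\sigma_j$ with opposite signs.

Put $\beta=K+\ell$. Matching first the quadratic and then the linear coefficients, we find polynomially bounded numbers $J_l\ge1$ and a constant $h_0$ such that
$$
\sum_lJ_lg_l(\sigma)=h_0-\beta H(\sigma).\tag{7}
$$
Since $H$ has a zero, $h_0\ge0$. Give connector $l$ a rational mass $\tilde J_l$ with $|\tilde J_l/J_l-1|\le1/M$. Choose $c_1$ so that $\ell$, $K$ and $2\sum_lJ_l$ are at most $L$.

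The total mass is at most $4KM+L\le5LM$. The strength is at most $(1+2s)\alpha+\alpha L/M$, which is less than $a$ for large $\ell$.

**The normalizing constant.** Put $\rho=L/\sqrt M$. A switch is *in phase $i$* if $\|\mathbf y/M-\xi^i\|_\infty\le\rho$. By symmetry, the two phases have the same total weight $\Omega$.

Let $\nu_l$ be the count in connector $l$, let $\nu=\sum_l\nu_l$, and let $t_l$ be the total count in the switch cells adjacent to $l$. A vector of all counts contributes
$$
W=\gamma_1^{\,\nu'}\prod_i\omega(\mathbf y_i)\prod_l\frac{(\tilde J_l\gamma_1^{t_l})^{\nu_l}}{\nu_l!}
$$
to $Z_0$, where $\nu'\le\nu^2$ counts interacting pairs of connector points. Given the counts, positions are independent and uniform in their cells under every $P_\theta$. It therefore suffices to study counts.

Let $G_\sigma$ be the event that each switch $i$ is in phase $\sigma_i$ and $\nu\le3L$. Define a product law $Q_\sigma$ as follows: switch $i$ has law $\omega/\Omega$ on phase $\sigma_i$, and $\nu_l$ is Poisson with mean $J_lg_l(\sigma)$. By (7), on $G_\sigma$,
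$$
W=\Omega^Ke^{h_0-\beta H(\sigma)}\,Q_\sigma\,R,\qquad R=\gamma_1^{\,\nu'}\prod_l\Big(\frac{\tilde J_l\gamma_1^{t_l}}{J_lg_l(\sigma)}\Big)^{\nu_l}.\tag{8}
$$
Here $\log R=O(\rho L+L^2/M)=O(1/L)$. A Poisson variable with mean at most $L$ exceeds $3L$ with probability at most $e^{(e-4)L}$, so $Q_\sigma(G_\sigma)\ge1-e^{-L}$.

Let $G=\bigcup_{w\in S}G_{\sigma(w)}$. We bound the weight outside $G$, divided by $\Omega^Ke^{h_0}$, in three parts.

- *Some switch is in neither phase.* Summing over connectors gives a factor at most $e^L$, and each switch has total weight at most $3\Omega$. Lemma 16 bounds this part by $CK3^Ke^LM^6e^{-cL^2}$.
- *All switches are in a phase, but $\nu>3L$.* By (7), $\sum_l\tilde J_l\gamma_1^{t_l}\le\min\{L,h_0+1\}$. The Poisson tail bounds this part by $2^Ke^{1+(e-4)L}$.
- *Some $G_\sigma$ with $H(\sigma)\ge1$ occurs.* By (8), this part is at most $2^{K+1}e^{-\beta}$.

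Each part is at most $e^{-c\ell}$ for large $\ell$. Hence $P_0(G^c)\le e^{-c\ell}$ and $Z_0=(1+o(1))|S|\Omega^Ke^{h_0}$. The number $\Omega$ is a sum of $O(M^4)$ explicit terms. Claim 1 follows by taking $z_0$ to be an approximation of $K\log\Omega+h_0$.

**Simulation.** Given $w\sim\pi_\theta$, draw counts from $Q_{\sigma(w)}$ and accept them with probability $R\,\mathbf 1_{G_{\sigma(w)}}/2$. Each trial takes polynomial time and succeeds with probability at least $1/3$. Use up to $\ell$ trials, with a fresh $w$ each time, and return the empty configuration if all fail. Up to an error $e^{-c\ell}$, the output has law
$$
\tilde P_\theta\propto\sum_{w\in S}e^{\theta\Delta w_1}\,Q_{\sigma(w)}\,R\,\mathbf 1_{G_{\sigma(w)}} .
$$

For $\theta\in[-1/\Delta,0]$, the factor $e^{\theta N_1}$ is at most $1$ everywhere and at least a positive constant on $G$. Therefore $P_\theta(G^c)\le Ce^{-c\ell}$. On $G_{\sigma(w)}$,
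$$
|N_1-c_3M-\Delta w_1|\le L\sqrt M.\tag{9}
$$
By (8) and (9), the logarithm of the density ratio between $P_\theta(\cdot\mid G)$ and $\tilde P_\theta$ is at most $2|\theta|L\sqrt M=o(1)$ in absolute value. Their chi-squared divergence, and hence their KL divergence, is at most $C\theta^2L^2M$. Additivity of KL and Pinsker's inequality prove Claim 2.

Since $R=1+o(1)$ uniformly, the law of $w$ under $\tilde P_\theta$ is within $o(1)$ of $\pi_\theta$. Claim 3 now follows from (9) and Claim 2 with $t=1$. ∎

### B.3 Proof of Theorem 6

The next lemma recovers the level from an arbitrary accurate output.

**Lemma 17.** *Consider a model with one level, and let $X,X'\sim P_\theta$ be independent. Put $\varphi=\log(\hat f/f_0)$ and*
$$
\Xi=\mathbb E\min\{1,|\varphi(X)-\varphi(X')|\},
$$
*where the minimum is $1$ if $\hat f$ vanishes at $X$ or $X'$. Then*
$$
\Big|\,\Xi-\mathbb E\min\big\{1,|\theta|\,|N_1(X)-N_1(X')|\big\}\Big|\le8\,\mathrm{TV}(\hat P,P_\theta).
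$$

*Proof.* Let $r$ be the ratio of the normalized densities of $\hat P$ and $P_\theta$ on the support of $P_\theta$. Then $\varphi=\theta N_1+\log r+\text{const}$. The function $\min\{1,|x|\}$ is subadditive, so the left side is at most $2\,\mathbb E\min\{1,|\log r|\}$. Now use $\min\{1,|\log r|\}\le2|r-1|$ and $\mathbb E|r-1|\le2\,\mathrm{TV}(\hat P,P_\theta)$. ∎

*Proof of Theorem 6.* Suppose the bound fails for infinitely many $n$, each with some $m\le n^B$. Put
$$
D=\big\lceil\sqrt{m/n^{1-\varepsilon}}\,\big\rceil,\qquad\eta=1/D .
$$
Then $\eta^2\ge\frac14\min\{1,n^{1-\varepsilon}/m\}$, so the learner's risk is at most $10^{-5}\eta^2$. By Markov's inequality, on every instance,
$$
\Pr\big(\mathrm{TV}(\hat P,P_\theta)\le\eta/100\big)\ge0.9.\tag{10}
$$

**The instance.** Let $k=\lfloor n^{\kappa'}\rfloor$ for a small constant $\kappa'>0$. Apply Lemma 9 with $D_\chi=D+\chi$, which is at most $2^k$ for large $n$. Let $S^\circ$ consist of the first $DU$ binary strings of the same length as the elements of $S$, and put
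$$
S'=(\{0\}\times S^\circ)\cup(\{1\}\times S).
$$
This set is accepted by a circuit of size at most $\ell$, a fixed power of $k$. Choose $\kappa'$ so that $L=\ell^{c_1}\le n^{\varepsilon/8}$, and put $M=\lfloor n/(5L)\rfloor$. Then $M\ge L^6$ for large $n$. Proposition 10, applied to $S'$, gives a model in $\mathcal M(n,1,a)$, which can be taken to be a Strauss model if $a>3e^3$.

In case $\chi$, take the true level to be
$$
\theta^{(\chi)}=-\Delta^{-1}\log(1+\chi\eta).
$$
In both cases, $\pi_{\theta^{(\chi)}}$ is the equal mixture of the uniform laws on the two parts of $S'$. We can therefore sample it from uniform elements of $S$ *without knowing $\chi$*. Claim 2 of Proposition 10 then simulates the learner's $m$ realizations with total variation error at most
$$
C\eta L\sqrt{m/M}+me^{-c\ell}\le CL^{3/2}n^{-\varepsilon/2}+o(1)=o(1).
$$
For a single realization, the error is at most $C\eta L/\sqrt M+e^{-c\ell}=o(\eta)$.

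**The distinguisher.** Run the learner on the simulated data. The event in (10) holds with probability at least $0.9-o(1)$, and we work on this event.

If $\chi=0$, Lemma 17 gives $\Xi\le0.08\eta$.

If $\chi=1$, Claim 3 of Proposition 10 shows that $|N_1(X)-N_1(X')|\ge(1-o(1))\Delta$ with probability at least $\frac12-o(1)$. Also $\eta\log2\le|\theta^{(1)}|\Delta\le1$. Since $\frac12\log2>\frac13$, Lemma 17 gives $\Xi\ge\eta/3-0.08\eta>0.25\eta$.

Estimate $\Xi$ from $\lceil k/\eta^2\rceil$ fresh simulated pairs. Evaluate $\varphi$ to accuracy $\eta/1000$, taking medians of repeated runs of the output program. The simulation bias is $o(\eta)$. By Hoeffding's inequality, the estimate is within $\eta/20$ of $\Xi$ with probability $1-o(1)$. Declare $\chi=1$ if it exceeds $\eta/6$.

This answer is correct with probability at least $0.9-o(1)$ in each case. The quantities $n$, $m$ and $1/\eta$ are polynomial in $k$, so the whole procedure has polynomial size. This contradicts Lemma 9. ∎

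For Remark 8, an estimate within less than $|\theta^{(1)}|/2$ of the true level also reveals $\chi$. Its mean squared error must therefore be at least $c\eta^2/\Delta^2$ on one of these instances. Claim 3 of Proposition 10 gives $\operatorname{Var}_\theta N_1\ge\Delta^2/5$ on all of them, which proves the remark.

## Appendix C. Proof of Results in Section 5

### C.1 Proof of Theorem 11

Choose $k=\lfloor n^{\kappa'}\rfloor$, $L$ and $M$ as in Appendix B.3, with $\varepsilon=1/2$. Apply Lemma 9 with $D_0=1$ and $D_1=2^k$, and apply Proposition 10 to $S$ itself. At $\theta=0$, uniform elements of $S$ simulate polynomially many realizations of $P_0$ with exponentially small error. Moreover,
$$
\log Z_0-\log U-z_0=\chi k\log2+o(1).
$$
With $\kappa=\kappa'/2$, an estimate of $\log Z_0$ within $n^\kappa$ reveals $\chi$. Success probability $2/3$ on all models, for infinitely many $n$, would contradict Lemma 9.

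Now suppose a normalized output has risk at most $1/144$, so that $\mathbb E\,\mathrm{TV}\le1/12$. For one more sample $X$, the density ratio $r=Z_0\hat f/f_0$ satisfies
$$
\Pr\big(|r(X)-1|>1/2\big)\le4\,\mathbb E\,\mathrm{TV}\le1/3 .
$$
Thus $f_0(X)/\hat f(X)$ is within a factor $2$ of $Z_0$ with probability at least $2/3$. Evaluating it reveals $\chi$ with probability at least $2/3-o(1)$, which again contradicts Lemma 9. ∎

### C.2 Proof of Theorem 12

Take $k$ to be a sufficiently small fixed power of $\ell$. Apply Lemma 9 with $D_\chi=1+\chi$, and put $\theta^{(\chi)}=-\chi\log2$.

For the first class, let $d$ be the length of the elements of $S$. Set $b(x)=2^d/U$ if the first binary digits of $x_1,\dots,x_d$ form an element of $S$, and $b(x)=0$ otherwise. Then $\int b=1+\chi$. In either case, the process at $\theta^{(\chi)}$ has a $\mathrm{Poi}(1)$ number of points, independent and uniform on the cubes indexed by $S$. It can be simulated from uniform elements of $S$ without knowing $\chi$. Two independent counts differ with probability at least $1-1/e$. For $\chi=1$, the expectation compared with $\Xi$ in Lemma 17 is therefore at least $(1-1/e)\log2>1/3$.

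For the second class, form $S'$ as in Appendix B.3 with $D=1$. Take $H$ from Lemma 15 for $S'$, and put $E=(K+k)H$. At $\theta^{(\chi)}$, the states with $H\ge1$ have total probability at most $2^Ke^{-K-k}\le e^{-k}$. Conditional on $H=0$, the law corresponds to the equal mixture of the uniform laws on the two parts of $S'$. It can again be simulated without knowing $\chi$. Lemma 17 holds with $\sigma_1$ in place of $N_1$, by the same proof. For $\chi=1$, the comparison expectation is $\frac12\log2-o(1)>1/3$.

For either class, a risk below $10^{-5}$ gives (10) with $\eta=1$. The distinguisher of Appendix B.3 then recovers $\chi$, contradicting Lemma 9. ∎
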